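# Identifying the Discount Factor When the Value Beyond the Window Is Private

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a finite panel reveals about the discount factor in a dynamic logit model when each agent has her own continuation value beyond the last observed date. If that value is common, three dates can suffice. If it is private, as when contracts end at unrecorded dates, then generically no window gives point identification. The identified set nevertheless shrinks extremely fast. With two states, or whenever the private value acts through one index, its width after $H$ dates generically lies between $\exp(-e^{CH})$ and $\exp(-e^{cH})$. With several indices, it is at most $\exp(-cH^2)$. With one index and $M$ observed paths, a number of dates of order $\log\log M$ is necessary and sufficient for estimation at nearly the parametric rate.

## 1 Introduction

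Two firms run identical machines and pay the same price for a repair. One has a contract that expires shortly after the data end. The other has ten more years. Each firm knows its own contract, but the researcher sees only machine conditions and repairs. We ask whether those records identify the discount factor that the firms share.

Liu and Lin (2026) answer this question when the continuation value beyond the window is unknown but the same for everyone. They combine logit inversion (Hotz and Miller, 1993) with the differencing step of An, Hu and Xiao (2021) to obtain a backward autoregression in choice probabilities. With private continuation values, their equation holds for each firm. The data reveal only averages over firms, and the equation is nonlinear. Following one firm for longer does not recover its private value, because that value has a geometrically fading effect on earlier choices.

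We show that point identification generically fails at every window length. We then determine how much is lost. With two states, the number of identified digits of the discount factor grows exponentially with the number of dates, and no faster. The main step is to prove that a block of $h$ dates can reproduce the moments of the private value up to an order exponential in $h$. This comes from a branch point of the inverse Bellman map.

Earlier work handles heterogeneity in dynamic choice through finitely many types (Kasahara and Shimotsu, 2009), injectivity conditions (Hu and Shum, 2012; Bunting, 2023), or sufficient statistics (Aguirregabiria, Gu and Luo, 2021). Here there are finitely many paths and infinitely many types. Our negative result uses the known link between linear independence of path probabilities and failure of identification (Johnson, 2004; Chamberlain, 2010; Bonhomme, Dano and Graham, 2023).

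Computed identified sets in nonlinear panels are often narrow (Honoré and Tamer, 2006; Botosaru, Loh and Muris, 2026). Chernozhukov et al. (2013) give conditions under which bounds on average effects shrink exponentially. Building on Dhaene and Weidner (2023), Beyhum et al. (2026) obtain exponentially small bias for average effects. In an example where the individual effect cannot be estimated consistently, as is the case here, their bound is of order $\exp(-c\sqrt H)$. Those results concern other parameters and models. We know of no earlier doubly exponential rate for an identified set in a panel with finitely many outcomes.

Two further ideas enter the proofs. We use separate blocks of dates as proxies for the same latent variable, in the spirit of Hu and Schennach (2008) and Miao, Geng and Tchetgen Tchetgen (2018). Our use of the branch point adapts the principle of Gonchar (1972) that a multivalued function cannot be approximated too well by rational functions.

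## 2 Dynamic choice with private continuation values

### 2.1 Decision problem

At dates $t=1,\dots,H$, we observe an agent's state $S_t\in\{1,\dots,K\}$ and action $A_t\in\{0,1\}$. The discount factor $\beta_0$ is interior to a known compact interval $\mathcal B\subset(0,1)$.

**Assumption 1 (Common primitives).** Flow payoffs $u_a$ and transition matrices $P_a$ are the same for all agents and dates. Payoff shocks are additive, independent, standard type I extreme value variables. They affect the next state only through the action.

**Assumption 2 (Private continuation values).** Each agent knows her own vector $V_{H+1}$ from date 1. It is independent of the payoff and transition shocks. It may depend arbitrarily on $S_1$.

**Assumption 3 (Transitions).** The matrices $P_0,P_1$ are known and have positive entries. The contrast $\Delta=P_1-P_0$ is nonzero, and $\Delta P_0=C_0\Delta$ for some matrix $C_0$.

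The last condition is what Liu and Lin call order one. It holds whenever $\Delta$ has its generic rank $K-1$.

Let $m$ be the rank of $\Delta$. Factor $\Delta=DR$, where $D$ has $m$ columns and $R$ has $m$ rows. Then $RP_0=PR$ for an $m\times m$ matrix $P$. We call $m$ the number of indices. Every model with two states has $m=1$. So does the four-state design of order one in Liu and Lin's simulations.

### 2.2 Choice probabilities and the Bellman equation

Write $\sigma(u)=\log(1+e^u)$, applied componentwise. The log odds and values satisfy
$$
L_t=u_1-u_0+\beta\Delta V_{t+1},\qquad V_t=u_0+\sigma(L_t)+\beta P_0V_{t+1}.
$$
Let $\bar V$ be the stationary solution, with log odds $\ell$ and choice probabilities $\bar p$. The payoffs $u_1=\log\bar p$ and $u_0=\log(1-\bar p)$ show that any $\ell$ is possible at any $\beta$.

Put $x_t=\beta R(V_{t+1}-\bar V)$. The vector of probabilities of action 1 at date $t$ is $p(x_t)$, and $x_{t-1}=T(x_t)$, where
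$$
p(x)=\sigma'(\ell+Dx),\qquad T(x)=\beta\big[Px+R\sigma(\ell+Dx)-R\sigma(\ell)\big]. \tag{1}
$$
Thus $T(0)=0$ and $T'=\beta\lambda$, with
$$
\lambda(x)=P+R\operatorname{diag}(p(x))D .
$$
We have $\lambda(x)R=R[P_0+\operatorname{diag}(p(x))\Delta]$, and the bracket is a stochastic matrix. Hence $T$ is a $\beta$-contraction in the norm $\|x\|=\min\{|V|_\infty:RV=x\}$.

**Assumption 4 (Persistence).** The matrix $P+R\operatorname{diag}(\pi)D$ is invertible for every $\pi\in\{0,1\}^K$ and at the true stationary policy $\pi=\bar p_0$.

With two states, this says that today's condition affects tomorrow's under each of these policies.

The agent's type is $X=x_H$. We assume $\|X\|\le\bar x$ for a known $\bar x$. At *lag* $j$, meaning date $H-j$, her choice probabilities are $p(T^jX)$. If agents share a final payoff and differ only in the number $Y$ of dates left after the window, then $X=T^Yx^\circ$ for a common $x^\circ$.

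### 2.3 What the panel reveals

A candidate model consists of $\beta\in\mathcal B$, $\ell\in\mathbb R^K$ and a distribution $G$ of $(S_1,X)$. The identified set $\mathcal I_H$ contains the discount factors of the candidates that reproduce the distribution of $(S_t,A_t)_{t\le H}$. We hold the true model $(\beta_0,\ell_0,G_0)$ fixed as $H$ grows.

For $t\ge2$, the statistic
$$
A_t\mathbf 1\{S_t=s\}\big/P_{A_{t-1}}(S_{t-1},s) \tag{2}
$$
has mean $p_s(x_t)$ given $X$ and the earlier history. Products of these statistics therefore identify
$$
\mathbb E\prod_{j=0}^{H-2}\phi_j(T^jX),\qquad \phi_j\in\{1,p_1,\dots,p_K\}. \tag{3}
$$
Each date supplies at most one factor.

For a given type, differencing (1) gives Liu and Lin's recurrence for $z_t=L_t-L_{t+1}$:
$$
z_t=\beta B_t,\qquad B_t=\Delta\big[\sigma(L_{t+1})-\sigma(L_{t+2})\big]+C_0z_{t+1}. \tag{4}
$$
It follows that $\mathbb E|z_t|^2=\beta^2\,\mathbb E|B_t|^2$. These two means involve all powers of the probabilities at a single date, so they are not among the moments in (3).

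## 3 Identification from a finite window

### 3.1 Two states

Liu and Lin's repair example has $D=(-0.2,-0.2)^\top$, $P=0.5$, $\beta_0=0.8$ and $\ell_1\ne\ell_2$. As $x\to\infty$, the functions
$$
1,\qquad p_1(x),\qquad e^{-\ell_1}p_1(x)-e^{-\ell_2}p_2(x)
$$
decay at exponential rates $0$, $0.2$ and $0.4$. Also $T^jx=0.4^jx+O(1)$. A product with one of these functions at each lag decays at rate
$$
0.2\sum_{j<H}\alpha_j(2/5)^j,\qquad \alpha_j\in\{0,1,2\}.
$$
Subtract two such sums, clear denominators, and reduce modulo 5. The term at the largest lag where they differ survives. Any two rates therefore differ by at least $5^{-H}$.

The $3^H$ products are thus linearly independent. Reweighting the types can move their means in every direction that preserves total probability. In particular, it can undo a small change in $\beta$.

### 3.2 Failure of point identification

For $m=1$, call a distribution *diffuse* if there is a $\gamma>0$ such that, for all large $N$ and every set $Z$ of at most $N$ points,
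$$
\Pr\big(\operatorname{dist}(X,Z)\ge e^{-N^\gamma}\big)\ge e^{-N^\gamma}.
$$
Any distribution with an absolutely continuous component is diffuse. So is that of $T^Yx^\circ$ when $Y$ is geometric or Poisson and the orbit of $x^\circ$ avoids zero. In that case, the $N+1$ points with $N\le Y\le2N$ are at least $c^N$ apart for some $c>0$, so $Z$ cannot be close to all of them.

**Theorem 1 (No finite window suffices).** *Let Assumptions 1–4 hold. The conditions on $X$ below apply to its true distribution given each initial state of positive probability.*

*(i) Suppose $X$ is not concentrated on the zero set of a nonzero real analytic function on $\mathbb R^m$. For $\beta_0$ outside a countable set, $\mathcal I_H$ contains an open interval around $\beta_0$ for every $H$.*

*(ii) Suppose $m=1$ and $X$ is diffuse. For $\beta_0$ outside a set of measure zero, there is a $C$ such that, for every $H$, the set $\mathcal I_H$ contains all $\beta$ with $|\beta-\beta_0|\le\exp(-e^{CH})$.*

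*The exceptional sets depend only on the transitions.*

When $m=1$, the condition in (i) means infinite support. The proof uses the restriction on $\beta_0$ only to separate the decay rates, so both conclusions apply at $\beta_0=0.8$ in the repair example. They also apply when the researcher knows that agents differ only in their end dates.

### 3.3 The width of the identified set

**Theorem 2 (Rate of identification).** *Let Assumptions 1–4 hold, and suppose $\Pr(T^jX\neq0)>0$ for every $j$ in the true model. There is a $c>0$ such that the following hold for all large $H$ and all $\beta\in\mathcal I_H$.*

*(i) For any number of indices, $|\beta-\beta_0|\le\exp(-cH^2)$.*

*(ii) If $m=1$ and the true $\lambda$ is not constant, then $|\beta-\beta_0|\le\exp(-e^{cH})$.*

The condition on $T^jX$ says that choices do not become exactly stationary at a finite lag. It follows from either distributional condition in Theorem 1. With two states, $\lambda$ is constant only when $(\ell_1,D_1)=\pm(\ell_2,D_2)$. The candidate distributions need no smoothness.

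When part (ii) of both theorems applies,
$$
\boxed{\ \exp(-e^{CH})\le\operatorname{diam}\mathcal I_H\le\exp(-e^{cH})\ }
$$
for large $H$.

To prove Theorem 2, we select three consecutive dates and two earlier blocks. The first block approximates functions of the type under the true model. The second does so under the candidate. Passing one factor at a time from one block to the other shows that the models nearly agree on all moments of the three selected dates up to some order $n$. Equation (4) then forces their discount factors together.

The rate depends on how long the blocks must be. Using one date per factor gives blocks of length $n$ and proves (i). For (ii), we show that a fixed number of additional dates multiplies the attainable order by a constant greater than one. Blocks of length proportional to $\log n$ then suffice.

## 4 Estimation

Suppose we observe $M$ independent paths. Estimate the moments (3) that involve only lags $J,\dots,J+2h+2$ by averaging products of (2). Choose a candidate whose largest discrepancy from these averages is within $M^{-1/2}$ of the infimum. Let $\hat\beta$ be its discount factor.

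**Theorem 3 (Number of dates).**

*(i) Under the conditions of Theorem 2(ii), for each $\varepsilon>0$ there is a $C_\varepsilon$ with the following property. If $H\ge C_\varepsilon\log\log M$, then $J$ and $h$ can be chosen so that $\hat\beta-\beta_0=O_p(M^{-1/2+\varepsilon})$.*

*(ii) Under the conditions of Theorem 1(ii), there is a $c>0$ such that $H\le c\log\log M$ implies $\operatorname{diam}\mathcal I_H\ge\exp(-\sqrt{\log M})$ for large $M$. No estimator then converges at a polynomial rate uniformly over the models observationally equivalent to the truth.*

## 5 Conclusion

The backward autoregression identifies the discount factor exactly when agents share their value beyond the window. When that value is private, an interval of discount factors generically fits any finite panel. With one index, the identified set shrinks at a doubly exponential rate.

We have not determined the constants in that rate, so the results do not prescribe a window length for a given sample. With several indices, the exact rate remains open. Our assumptions also exclude recurrences of higher order and actions that fully reset the state.

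## A Proof of Theorem 1

In all the proofs, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the true model, $\mathcal B$ and $\bar x$. They do not depend on the window, block length or approximation order.

We use a standard minimum modulus estimate.

**Lemma A.1.** *Let $I$ be a compact real interval in a simply connected domain $\Omega\ne\mathbb C$. There is a $C$, depending only on $I$ and $\Omega$, with the following property. Suppose $F$ is holomorphic on $\Omega$, $|F|\le1$, and $\max_I|F|\ge e^{-N}$ with $N\ge1$. Then some set $Z$ of at most $CN$ real points satisfies*
$$
|F(x)|\ge e^{-CN}\min\{1,\operatorname{dist}(x,Z)\}^{CN},\qquad x\in I .
$$

*Proof.* Map $\Omega$ conformally to the unit disc. Jensen's formula bounds by $CN$ the number of zeros in a fixed compact neighborhood of $I$. Dividing out their Blaschke factors leaves a function $F_1$ with $|F|\le|F_1|\le1$ and no zeros there. Harnack's inequality gives $-\log|F_1|\le CN$ on $I$. Take $Z$ to be the real parts of the removed zeros. ∎

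*Step 1. Decay rates.* Fix $\ell=\ell_0$. The span $\mathcal F$ of $1,p_1,\dots,p_K$ does not depend on $\beta$.

Group the nonzero rows of $D$ into classes of parallel rows. The probabilities in a class are functions of a scalar $u=v^\top x$. As $u\to+\infty$ or $u\to-\infty$, they have convergent expansions in terms $e^{-a|u|}$, where $a$ runs through a discrete set determined by $D$. Apply Gaussian elimination to the leading terms. For either sign, the span of $1$ and these probabilities has a basis consisting of $1$ and functions asymptotic to $e^{-a|u|}$ with distinct $a>0$.

Let $\Phi(x)=Px+R\max(Dx,0)$. This map is positively homogeneous, and $T-\beta\Phi$ is bounded. Since $T$ is a contraction,
$$
\|T^j(\tau y)-\tau\beta^j\Phi^jy\|\le C\qquad\text{for all }j,\ y\text{ and }\tau>0. \tag{5}
$$
By Assumption 4, the linear pieces of $\Phi$ are invertible, so preimages of null sets are null. We can therefore choose $y$ such that, for every $j$, the numbers $a|v^\top\Phi^jy|$ are nonzero and distinct across all classes and all possible exponents $a>0$. When $m=1$, take $v=y=1$.

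At lag $j$, use in each class the basis for the sign of $v^\top\Phi^jy$. Counting the constant once, this gives at most $K+1$ functions $\phi_{j,i}$ that span $\mathcal F$. Let $\kappa_{j,i}$ be the corresponding number $a|v^\top\Phi^jy|$, or zero for the constant. Define
$$
\psi^\beta_\alpha(x)=\prod_{j<H}\phi_{j,\alpha_j}(T^jx),\qquad \omega_\alpha(\beta)=\sum_{j<H}\kappa_{j,\alpha_j}\beta^j .
$$
By (5), for large $\tau$,
$$
\big|\log\psi_\alpha^\beta(\tau y)+\tau\omega_\alpha(\beta)\big|\le CH. \tag{6}
$$
The $\omega_\alpha$ are distinct polynomials. Exclude the roots of their differences, for every $H$ and every possible selection of exponents. This is a countable set determined by the transitions. Outside it, the $\psi^{\beta_0}_\alpha$ have distinct decay rates and are linearly independent.

*Step 2. Reweighting.* Let $G_s$ be the true distribution of $X$ given $S_1=s$. Stack the products in a vector $\psi^\beta$ and set
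$$
\Sigma_s(\beta)=\int\psi^\beta(\psi^\beta)^\top dG_s,\qquad e_s(\beta)=\int(\psi^{\beta_0}-\psi^\beta)\,dG_s .
$$
The products are real analytic, so the condition in (i) makes $\Sigma_s(\beta_0)$ positive definite. For $\beta$ near $\beta_0$, the measure
$$
dG_s^\beta=\big[1+e_s(\beta)^\top\Sigma_s(\beta)^{-1}\psi^\beta\big]dG_s \tag{7}
$$
is positive and satisfies $\int\psi^\beta dG_s^\beta=\int\psi^{\beta_0}dG_s$. One product is the constant, so $G_s^\beta$ has mass one.

Given $S_1$ and $X$, every path probability is a linear combination of the $\psi_\alpha^\beta(X)$ with coefficients free of $\beta$. The two models are therefore observationally equivalent. This proves (i).

*Step 3. Separation of the rates.* From now on $m=1$. The numbers $|\Phi^j(1)|$ are nonincreasing and at least $c^j$. Only two bases occur, one for each sign. If $j$ is the first lag at which $\alpha$ and $\alpha'$ differ, then
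$$
|\omega_\alpha(\beta)-\omega_{\alpha'}(\beta)|\ge c^{j+1}\beta^j|g(\beta)|,
$$
where $g$ is a polynomial with $g(0)=1$ and coefficients bounded by $C$.

Fix $b<1$ and apply Lemma A.1 to $g$ on $[0,b]$, inside the disc of radius $(1+b)/2$. It gives $|g(\beta)|\ge C^{-H}$ unless $\beta$ is within $(K+1)^{-3H}$ of one of at most $C$ points. There are at most $(K+1)^{2H}$ pairs $\alpha,\alpha'$. By the Borel–Cantelli lemma and Step 1, almost every $\beta_0$ satisfies
$$
\min_{\alpha\neq\alpha'}|\omega_\alpha(\beta_0)-\omega_{\alpha'}(\beta_0)|\ge C^{-H}\qquad\text{for all }H. \tag{8}
$$
A countable union over the possible exponents makes the null set independent of $\ell_0$. Separation of this kind is familiar from the theory of self-similar sets (Hochman, 2014).

*Step 4. A point without cancellation.* Let $F=\sum_\alpha\xi_\alpha\psi_\alpha^{\beta_0}$ with $\max|\xi_\alpha|=1$. By (5), estimate (6) holds for $\tau\ge C^H$.

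Consider the lines $\log|\xi_\alpha|-\tau\omega_\alpha$ for $\xi_\alpha\ne0$. By (8), the set of $\tau$ at which two of them come within a given multiple of $H$ has length at most $C^H$. Hence there is a $\tau_1\in[\bar x+1,C^H]$ at which (6) holds and the largest term of $F$ exceeds twice the sum of the others in absolute value. Since $\omega_\alpha\le C$,
$$
|F(\tau_1)|\ge\exp(-C^H). \tag{9}
$$

*Step 5. Return to the support.* We first find a complex domain that $T$ maps into itself. Let $\lambda_\pm$ be the limits of $\lambda$ at $\pm\infty$, and fix $\kappa\in(\beta_0,1)$. Choose $U$ large and $\eta$ small so that $p$ is bounded and $|T'|\le\kappa$ wherever $|\operatorname{Re}x|\ge U$ or $|\operatorname{Im}x|\le\eta$. On the two half-planes,
$$
|T'(x)-\beta_0\lambda_\pm|\le Ce^{-c|\operatorname{Re}x|},\qquad |T(x)-\beta_0\lambda_\pm x|\le C .
$$
Set $\Omega=\{|\operatorname{Im}x|<\epsilon(U_1+|\operatorname{Re}x|)\}$ with $\epsilon=\eta/(U+U_1)$. For $x\in\Omega$, integrate $T'$ vertically from the real axis. Treating $|\operatorname{Re}x|<U$ and $|\operatorname{Re}x|\ge U$ separately gives
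$$
|\operatorname{Im}T(x)|\le\epsilon\big(\kappa U_1+|\operatorname{Re}T(x)|+C\big),
$$
with $C$ independent of $U_1$. Thus $T(\Omega)\subset\Omega$ for large $U_1$. It follows that $F$ is holomorphic on $\Omega$, with supremum $\bar F\le C^H$.

Let $I=[-\bar x,\bar x]$, and let $\chi$ be the harmonic measure of $I$ in $\Omega\setminus I$. A real point $\tau\ge\bar x+1$ is at distance at least $c\tau$ from the boundary. A chain of at most $CH$ discs and Harnack's inequality give $\chi(\tau_1)\ge C^{-H}$. The two-constants theorem states that
$$
\chi(\tau_1)\log\big(\bar F/\max\nolimits_I|F|\big)\le\log\big(\bar F/|F(\tau_1)|\big).
$$
With (9), this gives $\max_I|F|\ge\exp(-C^H)$.

*Step 6. The size of the perturbation.* Lemma A.1 and diffuseness now give $\int F^2dG_s\ge\exp(-C^H)$. The smallest eigenvalue of $\Sigma_s(\beta_0)$ is therefore at least $\exp(-C^H)$.

By contraction, $\partial_\beta T^jx$ is bounded uniformly in $j$ and $x\in I$. Hence $\psi^\beta$ and $\partial_\beta\psi^\beta$ are bounded by $C^H$ on $I$. The bracket in (7) is then positive whenever $|\beta-\beta_0|\le\exp(-C^H)$, for a larger $C$. This proves (ii).

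When only end dates vary, apply (7) to the distribution of $Y$, with $\psi^\beta(T^Yx^\circ)$ in place of $\psi^\beta(X)$. The matrix at $\beta_0$ is unchanged, and the same derivative bounds hold. ∎

## B Proof of Theorem 2

Let $\Theta$ be the product of $\mathcal B$ and a small closed ball around $\ell_0$. On $\Theta$, the matrix $\lambda(0)$ is invertible, and in case (ii) $\lambda$ is not constant. All the maps $T$ send a common small complex ball into itself. Fix $r_0$ so that every $p_s\circ T^j-\bar p_{0,s}$ is holomorphic and bounded by one on the polydisc of radius $r_0$.

A *block polynomial* is a linear combination of products of choice probabilities, with at most one factor from each lag in a given block. Its *cost* is the sum of the absolute values of its coefficients. It can be evaluated under any model, and at real types it is bounded by its cost.

**Lemma B.1.** *There is a $C$ with the following property. Let $n\ge2$ and $h\ge n$, or in case (ii) let $h\ge C\log n$. Let $(\beta,\ell)\in\Theta$, $0\le i\le h+3$ and $0<r\le r_0/2$. Let $g$ be holomorphic and bounded by one on the polydisc of radius $r_0$, and real at real points. Then some block polynomial $a$ on lags $i,\dots,i+h-1$ has cost at most $C^{hn}$ and satisfies*
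$$
|a(x)-g(x)|\le C^{hn}r^n\qquad\text{for real }|x|_\infty\le r .
$$

Appendix C proves this lemma. Write $\bar\beta=\max\mathcal B$. In every candidate, $|T^JX|_\infty\le r:=C\bar\beta^J$.

**Lemma B.2.** *Let $J$ be large, and let $h,n$ be as in Lemma B.1. Suppose a candidate matches, within $\delta\le r$, every true moment (3) that involves only lags $J,\dots,J+2h+2$. Then*
$$
|\beta-\beta_0|\le C^{J+hn}(r^n+\delta).
$$

*Proof. Step 1. Stationary probabilities.* Write $\mathbb E_0$ and $\mathbb E$ for means in the true and candidate models, each using its own choice probabilities. The first moments at lag $J$ give $|\bar p-\bar p_0|\le Cr$. The candidate therefore lies in $\Theta$.

*Step 2. Moving one factor at a time.* Treat $T^JX$ as the type and count lags from $J$. Let $y$ collect the $3K$ choice probabilities at lags $0,1,2$, each centered at its true stationary value. Take a monomial $y_{(1)}\cdots y_{(k)}$ with $k<n$, allowing repeated coordinates.

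For $0\le i\le k$, choose two block polynomials by Lemma B.1.

- The polynomial $a_i$ uses lags $3,\dots,h+2$ and approximates $y_{(1)}\cdots y_{(i)}$ in the true model.
- The polynomial $b_i$ uses lags $h+3,\dots,2h+2$ and approximates $y_{(i+1)}\cdots y_{(k)}$ in the candidate model.

Take $a_0=b_k=1$. Let $\approx$ denote equality up to $C^{hn}(r^n+\delta)$. Then
$$
\mathbb E_0[a_ib_i]\approx\mathbb E_0[a_{i-1}y_{(i)}b_i]\approx\mathbb E[a_{i-1}y_{(i)}b_i]\approx\mathbb E[a_{i-1}b_{i-1}]\approx\mathbb E_0[a_{i-1}b_{i-1}].
$$
The first step uses the accuracy of $a_i,a_{i-1}$ in the true model and only the cost of $b_i$. The third uses the accuracy of $b_i,b_{i-1}$ in the candidate and only the cost of $a_{i-1}$. The other two use the matching moments, since no lag appears twice in a product.

Summing over $i$ gives $\mathbb E_0a_k\approx\mathbb E_0b_0\approx\mathbb Eb_0$. The two means of the monomial therefore differ by at most $C^{hn}(r^n+\delta)$.

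*Step 3. The recurrence.* Apply (4) to the three selected dates. The quantities $|z|^2$ and $|B|^2$ are fixed analytic functions of $y$ near zero, and $|y|\le Cr$ in both models. Their Taylor polynomials of degree $n-1$ have absolute coefficient sums at most $C^n$ and remainders at most $(Cr)^n$. Thus $\mathbb E|z|^2\approx\mathbb E_0|z|^2$ and $\mathbb E|B|^2\approx\mathbb E_0|B|^2$. Since (4) holds in each model,
$$
(\beta^2-\beta_0^2)\,\mathbb E_0|B|^2\approx0 .
$$

It remains to bound $\mathbb E_0|B|^2$ from below. In the true model, $\beta_0B=D(T^{J+2}X-T^{J+1}X)$. Contraction and the full column rank of $D$ give $|B|\ge c\|T^{J+1}X\|$. Because $T'(0)$ is invertible, $\|Tx\|\ge c\|x\|$ near zero. All types enter that neighborhood by a fixed lag $j_0$, and $\Pr(T^{j_0}X\ne0)>0$. Hence $\mathbb E_0|B|^2\ge C^{-J}$. ∎

To prove the theorem, take $\delta=0$, $J=\lfloor H/2\rfloor$ and $h=\lfloor\kappa H\rfloor$. For small $\kappa$ and large $H$, we have $J+2h+2\le H-2$ and $C^hr\le e^{-cH}$. Lemma B.2 gives
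$$
|\beta-\beta_0|\le C^He^{-cHn}.
$$
Choose $n=h$ for (i) and $n=\lfloor e^{h/C}\rfloor$ for (ii). ∎

## C Proof of Lemma B.1

If $C^hr\ge1$, take $a=0$. We may therefore assume that $r\le C^{-h}$ for a large $C$.

### C.1 One date for each factor

Let $\|g\|_\epsilon=\sum_\alpha|g_\alpha|\epsilon^{|\alpha|}$, where the $g_\alpha$ are Taylor coefficients. This norm is submultiplicative. With $D^+$ a left inverse of $D$, define at each lag $j$ of the block
$$
\hat x_j=T'(0)^{-j}D^+\operatorname{diag}\big(\bar p(1-\bar p)\big)^{-1}\big[p(T^jx)-\bar p\big]=x+O(|x|^2).
$$
Each coordinate has cost at most $C^h$ and differs from the same coordinate of $x$ by at most $C^h\epsilon^2$ in norm. Since $n\le h$, we can choose $\epsilon=C_1^{-h}$ so that this difference is at most $\epsilon/(4n)$.

In each monomial $x^\alpha$ of degree less than $n$, replace the factors by the corresponding coordinates of $\hat x_j$ at distinct lags. Extend this rule to a linear map $Q$. Then
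$$
\|Qx^\alpha-x^\alpha\|_\epsilon\le\big[(1+1/(4n))^n-1\big]\epsilon^{|\alpha|}\le\tfrac12\epsilon^{|\alpha|}.
$$
Let $\Pi$ truncate to degrees less than $n$. On these polynomials, $\Pi Q$ has an inverse of norm at most two. Put $a=Q(\Pi Q)^{-1}\Pi g$. Its cost is at most $C^{hn}$. The function $a-g$ has norm at most $C$ and vanishes to order $n$, so it is bounded by $C(r/\epsilon)^n$. This proves the lemma for $h\ge n$.

### C.2 A branch point

Now let $m=1$, and let $\lambda$ be nonconstant. By compactness, it suffices to prove the lemma uniformly near each point of $\Theta$.

Put $\mu=T'(0)$, so that $0<|\mu|<1$. Koenigs' theorem (Milnor, 2006, Section 8) gives a unique holomorphic germ $\Psi$ with
$$
\Psi(0)=0,\qquad\Psi'(0)=1,\qquad T(\Psi(w))=\Psi(\mu w).
$$
It is real at real points and depends continuously on the parameters. Let $\varrho$ be its radius of convergence, and write $f=\lambda\circ\Psi$. The function $\lambda$ is meromorphic on $\mathbb C$ with simple poles. Differentiation and continuation give
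$$
\lambda(\Psi(w))\,\Psi'(w)=\lambda(0)\,\Psi'(\mu w),\qquad|w|<\varrho. \tag{10}
$$
We show that $f$ has a branch point.

*Step 1. The radius is finite.* If $\Psi$ met a pole of $\lambda$, the left side of (10) would have a pole. So $\Psi$ omits all the poles. A zero of $\Psi'$ at $w$ would then give zeros at every $\mu^jw$, and hence at the origin. Thus $\Psi'$ and $f$ are holomorphic and nonzero on the disc.

The function $\lambda$ is bounded outside small discs around the poles of the $p_s$. If it had no poles, the maximum principle and Liouville's theorem would make it constant. Its poles are not real and come in conjugate pairs, so there are at least two. By Picard's theorem, $\Psi$ is not entire. Hence $\varrho<\infty$.

*Step 2. Radial limits exist.* We claim that curves with $\int|\lambda(x)|\,|dx|\to0$ have diameters tending to zero. Suppose instead that such curves start at points $x_k$ and have diameters bounded below.

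Pass to a subsequence along which every $e^{\ell_s+D_sx_k}$ converges on the Riemann sphere. The translates $\lambda(x_k+\cdot)$ then converge locally uniformly off a discrete set. The limit is either one of the constants $\lambda_\pm$ or a meromorphic function tending to $\lambda_+$ at $+\infty$. Assumption 4 gives $\lambda_\pm\ne0$, so the limit is not identically zero. The translates are therefore eventually bounded away from zero on some small annulus around the origin. Each translated curve crosses that annulus, which is a contradiction.

The right side of (10) is bounded on $|w|\le\varrho$. The image of each radius under $\Psi$ thus has finite $\int|\lambda|\,|dx|$. Applying the claim to its tails shows that $\Psi$ has a finite radial limit $x_*$ at every boundary point $w_*$. This limit is not a pole, because a curve into a pole has an infinite integral.

*Step 3. Branching.* Let $\Lambda$ be a primitive of $\lambda$ near $x_*$. By (10), along the end of the radius,
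$$
\Lambda(\Psi(w))=\Psi(\mu w)/\beta+\text{constant}.
$$
The right side is holomorphic at $w_*$ with nonzero derivative. If $\lambda(x_*)\neq0$, inverting $\Lambda$ extends $\Psi$ across $w_*$. This cannot happen at every point of the circle of convergence.

At some $w_*$, therefore, $\lambda$ has a zero of order $k-1\ge1$ at $x_*$. There $\Psi-x_*$ is a convergent series in $(w-w_*)^{1/k}$ with nonzero first coefficient. The series for $f$ begins with $(w-w_*)^{(k-1)/k}$.

Follow the radius to a point $w_1$ close to $w_*$, and then circle $w_*$ once. This path gives two determinations $f$ and $\tilde f$ at $w_1$, with $f(w_1)\neq\tilde f(w_1)$.

*Step 4. Nearby parameters.* Equation (10) is a differential equation for $\Psi$ whose forcing term uses values on a disc smaller by the factor $|\mu|$. It is nonsingular on $|w|<\varrho$ and along the path. Start near the origin and apply continuous dependence of solutions finitely many times. For nearby parameters, $f$ then continues to a fixed neighborhood of the same path, with uniform bounds. The difference $f-\tilde f$ stays bounded away from zero on a fixed disc around $w_1$.

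Finally, rescale $w$ by a positive constant so that $\Psi$ is one-to-one and every $p_s\circ\Psi$ is holomorphic and bounded on $|w|\le3$. We can also arrange that the path starts on $|w|=3/2$ and stays in an annulus $\mathcal A=\{5/4<|w|<\varrho_1\}$ with $\varrho_1>3$.

### C.3 Geometric growth of the order

For a finite signed measure $\nu$ on $[-1,1]$, define
$$
\nu_k=\int w^kd\nu,\qquad[\nu]_n=\sup_{k\ge n}|\nu_k|,\qquad E_h(\nu)=\max\Big|\int\prod_{j<h}\phi_j(\Psi(\mu^jw))\,d\nu\Big|,
$$
where the maximum is over $\phi_j\in\{1,p_1,\dots,p_K\}$. Say that $\mathcal P(h,n,\Gamma)$ holds if
$$
[\nu]_0\le\max\{\Gamma E_h(\nu),\,[\nu]_n\}\qquad\text{for every }\nu .
$$
In words, the low moments are controlled by the high moments and what $h$ dates reveal. The property persists when $h$ or $\Gamma$ rises, or when $n$ falls. We repeatedly use $|\int g\,d\nu|\le\|g\|_1[\nu]_0$, with the norm from Section C.1.

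*Step 1. Any fixed order is attainable.* Choose $s$ with $D_s\ne0$ and put $g=p_s\circ\Psi$. Then
$$
\frac{g(\mu^jw)-g(0)}{\mu^jg'(0)}\longrightarrow w\qquad\text{in }\|\cdot\|_1\text{ as }j\to\infty.
$$
Given $n_0$, products of these functions at distinct large lags approximate every $w^k$ with $k<n_0$ within $1/2$. So $|\nu_k|\le\tfrac12\Gamma_0E_{h_0}(\nu)+\tfrac12[\nu]_0$ for $k<n_0$, with suitable $h_0$ and $\Gamma_0$. If $[\nu]_0>[\nu]_{n_0}$, the supremum is attained at such a $k$. This proves $\mathcal P(h_0,n_0,\Gamma_0)$.

*Step 2. Adding a fixed number of dates.* Choose an integer $d\ge1$ such that $q=|\mu|^d\le1/(2\varrho_1)$. We claim that there are $\eta>0$ and $n_0$, independent of $h$ and $\Gamma$, such that for $n\ge n_0$,
$$
\mathcal P(h,n,\Gamma)\quad\Longrightarrow\quad\mathcal P\big(h+d,\lceil(1+\eta)n\rceil,\Gamma q^{-n}\big). \tag{11}
$$
Normalize $[\nu]_0=1$. We may assume $\Gamma E_{h+d}(\nu)\le q^n$, since otherwise the required inequality holds.

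Put $\nu^1=\nu$ and $\nu^2=f\nu$. Both have moments bounded by $C$. Push each forward by $w\mapsto\mu^dw$. Since $f$ is a linear combination of $1$ and the probabilities at lag zero, both image measures have $E_h\le CE_{h+d}(\nu)$. Their moments of order at least $n$ are bounded by $Cq^n$. Applying $\mathcal P(h,n,\Gamma)$ to them gives
$$
|\nu^i_k|\le C\min\{1,q^{n-k}\},\qquad i=1,2 .
$$
Consequently the functions
$$
U_i(w)=w^n\int\frac{d\nu^i(u)}{w-u}=\sum_{k\ge0}\nu^i_k\,w^{n-k-1}
$$
are holomorphic on $\mathcal A$ and bounded there by a constant independent of $n$ and $\nu$. The terms with $k\ge n$ are summable because $|w|>5/4$. Those with $k<n$ are summable because $q|w|\le1/2$.

Now consider
$$
W(w)=f(w)U_1(w)-U_2(w)=w^n\int\frac{f(w)-f(u)}{w-u}\,d\nu(u).
$$
The first expression bounds $W$ by $C$ on $|w|=2$. The second shows that $W$ is holomorphic on $|w|\le2$ and vanishes to order $n$ at zero. Schwarz's lemma gives $|W|\le C(7/8)^n$ on $|w|\le7/4$.

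Continue $W$ along the path from Section C.2, using the first expression. It remains bounded by $C$. The three-circles theorem, applied along a fixed chain of discs, bounds both determinations of $W$ by $Ce^{-cn}$ near $w_1$.

The functions $U_1$ and $U_2$ are single valued. The two determinations of $W$ therefore differ by $(f-\tilde f)U_1$. Hence $|U_1|\le Ce^{-cn}$ on a fixed disc around $w_1$. Further chains of discs in $\mathcal A$ carry this bound, with a smaller $c$, to the circle $|w|=2$.

Cauchy's estimate for Laurent coefficients now gives
$$
|\nu_k|\le Ce^{-cn}2^{k-n}.
$$
Take $\eta=c$ and $n_0$ large. Then $|\nu_k|\le1/2$ for all $k<(1+\eta)n$. Since $[\nu]_0=1$, it follows that $[\nu]_{\lceil(1+\eta)n\rceil}=1$. This proves (11).

*Step 3. Iteration.* Start from Step 1 and apply (11) repeatedly. The orders $n_i$ grow geometrically, while the number of dates grows by $d$ each time. The constant at stage $i$ is
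$$
\Gamma_0\,q^{-(n_0+\dots+n_{i-1})}\le C^{n_i}.
$$
Stopping at the first $n_i\ge n$ proves $\mathcal P(h,n,C^n)$ for all $n\ge2$ and $h\ge C\log n$.

*Step 4. From moments to approximation.* Let $g_1$ be a real polynomial and $0<r_1\le1$. For every signed measure $\nu$ on $[-r_1,r_1]$, Step 3 gives
$$
\Big|\int g_1\,d\nu\Big|\le\|g_1\|_1\big(C^nE_h(\nu)+r_1^n\|\nu\|_{TV}\big).
$$
The right side is the support function of a closed convex set of continuous functions on $[-r_1,r_1]$. That set consists of the sums of a block polynomial on lags $0,\dots,h-1$ of cost at most $C^n\|g_1\|_1$ and a function bounded by $r_1^n\|g_1\|_1$. By the Hahn–Banach theorem, $g_1$ belongs to it.

Return to the function $g$ in the lemma. A real $x$ with $|x|\le r$ equals $\Psi(w)$ for a real $w$ with $|w|\le Cr$. There $g\circ\Psi$ differs from its Taylor polynomial of degree $n-1$ by at most $(Cr)^n$.

Write this polynomial as $g_1(\mu^iw)$. Since $i\le h+3$, we have $\|g_1\|_1\le C^{hn}$. Approximate $g_1$ as above with $r_1=Cr$. Substituting $\mu^iw$ shifts the block to lags $i,\dots,i+h-1$ and gives the stated cost and error. ∎

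## D Proof of Theorem 3

For (i), take $n=\lfloor\eta\log M/\log\log M\rfloor$ and $h=\lceil C\log n\rceil$. Choose $\eta$ small enough that the factor $C^{hn}$ in Lemma B.2 is at most $M^{\varepsilon/2}$. Then choose $J$ proportional to $\log\log M$ and large enough that $r^n\le M^{-1/2}$. The window needs $J+2h+4\le C_\varepsilon\log\log M$ dates.

There are at most $(K+1)^{2h+3}$ sample moments, and each averages a statistic bounded by $C^h$. Chebyshev's inequality and a union bound make their largest error $O_p(C^hM^{-1/2})$. The true model is a candidate, so the selected candidate matches the true moments within $\delta=O_p(C^hM^{-1/2})$.

The quantities $C^h$, $C^J$ and $1/r$ are bounded by powers of $\log M$. Thus $\delta\le r$ with probability tending to one, and Lemma B.2 gives $\hat\beta-\beta_0=O_p(M^{-1/2+\varepsilon})$.

For (ii), take $c=1/(2C)$, with $C$ from Theorem 1(ii). Then $e^{CH}\le\sqrt{\log M}$, which gives the bound on the diameter. Two models whose discount factors are that far apart generate the same distribution of data. Under one of them, any estimator misses by at least $\tfrac12\exp(-\sqrt{\log M})$ with probability at least one half. This error eventually exceeds every negative power of $M$. ∎
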